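# The Communication Cost of Heterogeneity in Quasar-Convex Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds are needed to minimize a network average when the node functions are smooth $\gamma$-quasar-convex functions with a common center, plus unknown linear terms. The linear terms sum to zero and have root-mean-square norm at most $\zeta$. For convex node functions, a small $\zeta$ does not reduce the minimax round count. For small $\gamma$ it does. With $K=\sqrt{LR_0^2/\varepsilon}$ and Laplacian condition number $\chi$, the count is

$$\Theta\Bigl(\sqrt\chi\,\Bigl[K+\frac1\gamma\min\Bigl\{\frac{\zeta R_0}{\varepsilon},K\Bigr\}\Bigr]\Bigr).$$

We also obtain the tight count under quadratic growth, where any positive $\zeta$ eventually slows the linear rate by the factor $1/\gamma$. The upper bounds hold on every connected graph. They come from a continuized augmented Lagrangian with two Poisson clocks, which is also optimal in gradient steps. The lower bounds hold on paths, for randomized algorithms with unrestricted messages and any dimension-independent amount of local computation. The bounds match up to absolute constants.

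## 1 Introduction

Consider $m$ nodes of a network that jointly solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1m\sum_{i=1}^mf_i(x),$$

where only node $i$ can query $f_i$. Let $L$ be the smoothness constant, $R_0$ the initial distance to a minimizer $x^\star$, and $K=\sqrt{LR_0^2/\varepsilon}$. Kuruzov et al. (2026) show that if $F$ is $\gamma$-quasar-convex and the gradient heterogeneity is globally bounded, their method D-CQA reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\sqrt\chi K/\gamma)$ rounds. This is $1/\gamma$ times the convex count.

Their two main examples have more structure than their theorems use. In realizable monotone-link regression, every local loss is quasar-convex about $x^\star$. In the shared-landscape model $f_i=F+\langle c_i,\cdot\rangle$, the same is true once a linear term is removed. Both belong to the class

$$f_i(x)=D_i(x)+\langle c_i,x\rangle+\text{const},\qquad\sum_ic_i=0,$$

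where the $D_i$ are $\gamma$-quasar-convex about a common minimizer and otherwise unrelated. The class also contains every solvable problem with smooth convex $f_i$. The nodes do not know the vectors $c_i=\nabla f_i(x^\star)$, and these vectors have no effect on $F$. We ask how much communication they cost.

Table 1 gives the answer in terms of a bound $\zeta$ on their root-mean-square norm. The factor $1/\gamma$ enters the round count only together with $\zeta$. Between $\zeta=\gamma\sqrt{L\varepsilon}$ and $\zeta=\sqrt{L\varepsilon}$ lies a regime that is absent in the convex case: the count is linear in $\zeta/\varepsilon$ and independent of $L$. Linear terms of size $\sqrt{L\varepsilon}$ already force the full factor $1/\gamma$.

**Table 1.** Communication rounds without quadratic growth.

| Result | Geometry | Heterogeneity | Rounds |
|---|---|---|---|
| D-CQA (Kuruzov et al., 2026) | $F$ quasar-convex | bounded on $\mathbb R^d$ | $\widetilde{\mathcal O}(\sqrt\chi K/\gamma)$ |
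| Theorems 4.3 and 4.8 | each $D_i$ quasar-convex | $0<\zeta\le\gamma\sqrt{L\varepsilon}$ | $\Theta(\sqrt\chi K)$ |
| | | $\gamma\sqrt{L\varepsilon}\le\zeta\le\sqrt{L\varepsilon}$ | $\Theta(\sqrt\chi\,\zeta R_0/(\gamma\varepsilon))$ |
| | | $\sqrt{L\varepsilon}\le\zeta\le LR_0$ | $\Theta(\sqrt\chi K/\gamma)$ |

Neither set of assumptions contains the other. We restrict every $f_i$, and our $L$ bounds the local smoothness constants. On the other hand, we bound heterogeneity only at $x^\star$, so we cover the partitioned regression that the analysis of D-CQA excludes.

**Main contributions.**

1. Theorem 4.2 gives a Lyapunov bound for a primal–dual process with separate clocks for gradients and communication. The unknown linear terms cost $\mathcal O(\sqrt\chi\,\zeta R_0/(\gamma\varepsilon))$ additional rounds.
2. Theorem 4.3 covers all regimes by restarts, including quadratic growth with constant $\mu$. There, halving the error costs $\mathcal O(\sqrt{\chi L/\mu})$ rounds above the level $\zeta^2/(\gamma^2L)$, and $1/\gamma$ times as much below $\zeta^2/L$.
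3. Theorem 4.8 proves matching lower bounds on rounds and on gradient steps, with and without quadratic growth. No linear-span assumption is made.

### 1.1 Related work

**Acceleration beyond convexity.** Hinder et al. (2020) proved that the deterministic single-machine complexity is $K/\gamma$ up to a logarithm. Martínez-Rubio (2025) extended the upper bound to convex constraints. Continuized acceleration is due to Even et al. (2021), and Wang and Wibisono (2023) applied it to quasar-convex functions. The closest work is Kuruzov et al. (2026), which carries it to networks. Their methods communicate at every event, and they give no lower bound.

**Acceleration in networks.** The dependence on $\sqrt\chi$ goes back to Scaman et al. (2017). Counting two oracles separately is the aim of gradient sliding (Lan, 2016). Our method borrows several devices from convex optimization:

- separate Poisson clocks for gradients and messages (Nabli and Oyallon, 2023);
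- separate computing and communicating copies of a node (Hendrikx et al., 2019);
- block rates proportional to square roots of smoothness constants (Allen-Zhu et al., 2016; Nesterov and Stich, 2017);
- accelerated augmented Lagrangians (Xu, 2017);
- zero-sum linear corrections (Karimireddy et al., 2020).

A term of the form multiplier norm times radius over $\varepsilon$ is familiar from affinely constrained convex problems (Ouyang and Xu, 2021). The new ingredient is a pair of weight schedules, with a multiplier flow, for which the one-point quasar inequality suffices.

**Heterogeneity and lower bounds.** For convex functions and zero-respecting algorithms, Patel et al. (2024) show that $\Omega(K)$ rounds are needed however small the heterogeneity at the optimum is. Novoselov et al. (2026) study stochastic convex problems under interpolation. We use the division of a chain into odd and even links (Arjevani and Shamir, 2015) and random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020). Lee and Valiant (2016) exploited the fact that a star-convex function may vary freely from ray to ray. We use that freedom to pass slopes along the chain, which ties its length to $\zeta$.

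**Organization.** Section 2 fixes the model and Section 3 describes the algorithms. Section 4 proves the upper and lower bounds. The appendices treat integrability, inexact mixing, and cutoffs.

## 2 Problem statement and notation

### 2.1 The local condition

A function is $L$-smooth if its gradient is $L$-Lipschitz. Throughout, $\gamma\in(0,1]$.

**Definition 2.1 (Centered function).** A differentiable function $E$ is *$\gamma$-centered at $v^\star$* if $E(v^\star)=0$ and

$$0\le\gamma E(v)\le\langle\nabla E(v),v-v^\star\rangle\qquad\text{for all }v.$$

This is $\gamma$-quasar-convexity with the minimum normalized to zero. It is preserved by sums, positive multiples, and affine substitutions that map center to center. A nonnegative differentiable convex function vanishing at $v^\star$ is $\gamma$-centered there.

**Assumption 2.2.** There is a point $x^\star$ with $\nabla F(x^\star)=0$ such that, with

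$$c_i=\nabla f_i(x^\star),\qquad D_i(x)=f_i(x)-f_i(x^\star)-\langle c_i,x-x^\star\rangle,$$

the following hold.

- (i) Every $f_i$ is $L$-smooth, and every $D_i$ is $\gamma$-centered at $x^\star$.
- (ii) $\|x^\star\|\le R_0$ and $m^{-1}\sum_i\|c_i\|^2\le\zeta^2$.
- (iii) $F(x)-F(x^\star)\ge\frac\mu2\|x-x^\star\|^2$ for all $x$, where $\mu\in[0,L]$.

The initial point is the origin. Since $F-F(x^\star)=m^{-1}\sum_iD_i$, the average is $\gamma$-quasar-convex, and (iii) is automatic for $\mu=0$. The parameters $L,\gamma,R_0,\zeta,\mu$ are known to the algorithm.

We stack node vectors as the rows of $X\in\mathbb R^{m\times d}$ and use the Frobenius norm. Put

$$X^\star=\mathbf 1(x^\star)^\top,\qquad\mathbf f(X)=\sum_if_i(x_i),\qquad\mathcal D(X)=\sum_iD_i(x_i),\qquad C=\nabla\mathbf f(X^\star).$$

Also put $J=m^{-1}\mathbf 1\mathbf 1^\top$ and $X_\perp=(I-J)X$.

### 2.2 Communication model and cost metrics

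The graph is undirected and connected, with $m\ge2$. Its Laplacian $\mathsf L$ is scaled so that the smallest positive eigenvalue is $1$ and the largest is $\chi$. A matrix $W$ is *mean preserving* if $WJ=JW=J$. Chebyshev filtering implements a mean-preserving $W$ with $\|W-J\|_2\le1/4$ in $\mathcal O(\sqrt\chi)$ rounds (Kuruzov et al., 2026, Lemma 4.7).

An algorithm is a finite sequence of steps of two kinds. In a *gradient step*, each node obtains the value and gradient of its own function at one point. In a *round*, each node sends arbitrary messages to its neighbors. The queries, messages, and output of a node are measurable functions of a shared random seed and of what the node has observed.

The number and order of the steps depend only on the seed. A method with an adaptive schedule and worst-case budgets fits this model after idle steps are inserted. If node $i$ outputs $x_i$, the error is

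$$\mathcal E(X)=\frac1m\sum_i\bigl[F(x_i)-F(x^\star)\bigr].$$

### 2.3 Complexity scales

Assume $0<\varepsilon\le LR_0^2$ and $0<\zeta\le LR_0$. Define

$$\bar\mu=\max\Bigl\{\mu,\frac\varepsilon{R_0^2}\Bigr\},\qquad\kappa=\frac L{\bar\mu},\qquad\theta_R=R_0\sqrt{\frac{\bar\mu}\varepsilon},\qquad\theta_\zeta=\min\Bigl\{\frac\zeta{\sqrt{L\varepsilon}},\theta_R\Bigr\},$$

so that $\kappa,\theta_R\ge1$. The optimal costs will be $\sqrt\chi\,\mathcal K$ rounds and $\mathcal G$ gradient steps, where

$$\mathcal K=\sqrt\kappa\,\log(1+\theta_R)+\frac{\sqrt\kappa}\gamma\log(1+\theta_\zeta),\qquad\mathcal G=\frac{\sqrt\kappa}\gamma\log(1+\theta_R).\tag{1}$$

For $\mu=0$ we have $\sqrt\kappa=K$ and $\theta_R=1$, which gives Table 1. All constants hidden in $\mathcal O$, $\Omega$, and $\Theta$ below are absolute.

## 3 Algorithm design

### 3.1 A Lagrangian with two time scales

Node $i$ keeps a computing copy $x_i$ and a communicating copy $u_i$. Write

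$$w=(X,U),\qquad\mathcal Mw=(X-U,\ \mathsf L^{1/2}U).$$

All copies agree exactly when $\mathcal Mw=0$. For parameters $a,\nu>0$ and time $t\in[0,1]$, let

$$A_t=at^\gamma,\qquad B_t=\nu A_t^2+4Lat^2,$$

$$H_t(w,y)=A_t\bigl[\mathbf f(X)-\mathbf f(X^\star)+\langle y,\mathcal Mw\rangle\bigr]+\frac{B_t}2\|\mathcal Mw\|^2.$$

The function $H_t$ is smooth in the blocks $X$ and $U$ with constants

$$L_X(t)=LA_t+B_t,\qquad L_U(t)=(1+\chi)B_t.$$

Quasar-convexity lets the objective weight grow only like $t^\gamma$. The penalty is quadratic, so its weight may grow like $t^2$ and remain negligible until late in the run. Only the part $\nu A_t^2$, which stabilizes the multiplier $y$, has to follow the slow schedule. We will take $\nu$ proportional to $\zeta^2$.

### 3.2 The two-clock process

The state also contains a momentum $z=(z^X,z^U)$ and a memory $s=(s^X,s^U)$. Between events,

$$\dot w=\frac{z-w}t,\qquad\dot z=0,\qquad\dot s=(1-\gamma)t^{\gamma-1}w.$$

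On an interval $(r,t]$ without events, the solution is

$$w_t=z+\frac rt(w_r-z),\qquad s_t=s_r+\frac{1-\gamma}\gamma(t^\gamma-r^\gamma)z+(r^\gamma-rt^{\gamma-1})(w_r-z).\tag{2}$$

The multiplier is $y=\nu a\mathcal Ms$, and it is never formed. With $(P,Q)=B_tw+\nu aA_ts$, the block gradients of $H_t(\cdot,y)$ are

$$g^X=A_t\nabla\mathbf f(X)+P-Q,\qquad g^U=Q-P+\mathsf LQ.\tag{3}$$

The first costs one gradient step. The second costs one round, in which each node sends its row of $Q$ to its neighbors.

> **Algorithm 1** (Two-clock process). *Input:* $X_0$, $a$, $\nu$.
>
> 1. Set $w=z=(X_0,X_0)$ and $s=0$.
> 2. From the shared seed, draw independent Poisson processes $n^X,n^U$ on $(0,1]$ with intensities $\lambda_b(t)=\sqrt{L_b(t)}/t$, for $b\in\{X,U\}$.
> 3. At each event time $t$ of $n^b$, in increasing order over both clocks, advance by (2), compute $g^b$ by (3), and set
> $$w^b\leftarrow w^b-g^b/L_b(t),\qquad z^b\leftarrow z^b-g^b/\sqrt{L_b(t)}.$$
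> 4. Advance to $t=1$ and return the block $X_1$.

Both intensities are integrable, so there are finitely many events almost surely. Before the first event $w=z$, so $w$ is constant near $t=0$.

### 3.3 Restarts and linear corrections

An accurate output $X$ provides the estimate $\nabla\mathbf f(X)$ of $C$. Subtracting a zero-sum version of this estimate reduces the heterogeneity seen by the next run.

Let $S\ge0$ be the least integer with $4^S\varepsilon\ge LR_0^2$. For $k=0,\dots,S$, put

$$\varepsilon_k=4^{S-k}\varepsilon,\qquad r_k^2=\min\{R_0^2,\,8\varepsilon_k/\mu\},\qquad\zeta_k=\min\{\zeta,\,5\sqrt{L\varepsilon_k}\},$$

with $r_k=R_0$ if $\mu=0$. Then $r_0=R_0$ and $\zeta_0=\zeta$.

> **Algorithm 2** (Restarted two-clock process). Let $W$ be the filter of Section 2.2. Set $\widehat C=0$, with rows $\widehat c_i$. For $k=0,\dots,S$:
>
> 1. If $r_k=R_0$, set $X=0$. Otherwise keep the previous output $X$.
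> 2. Run Algorithm 1 from $X$, with fresh clocks, on the functions $f_i-\langle\widehat c_i,\cdot\rangle$. Use $a=4r_k^2/\varepsilon_k$ and $\nu=\zeta_k^2/r_k^2$. Call the output $X$.
> 3. If $k<S$ and $\zeta_{k+1}<\zeta$, set $\widehat C\leftarrow\widehat C+(I-W)(\nabla\mathbf f(X)-\widehat C)$.
>
> Return $X$.

## 4 Main results

We analyze one run and then sum over the stages. After that we construct the hard instances and prove the lower bound.

### 4.1 One run of the two-clock process

Let $w^\star=(X^\star,X^\star)$ and $y^\star=-(C,(\mathsf L^{1/2})^+C)$, where $+$ denotes the pseudoinverse. Since $JC=0$,

$$\mathbf f(X)-\mathbf f(X^\star)+\langle y^\star,\mathcal Mw\rangle=\mathcal D(X),\qquad\|y^\star\|^2\le2\|C\|^2.\tag{4}$$

Define

$$\Phi_t=H_t(w,y)+\frac1{2\nu}\|y-y^\star\|^2+\frac12\|z-w^\star\|^2.$$

Completing the square with (4) gives four nonnegative terms:

$$\Phi_t=A_t\mathcal D(X)+2Lat^2\|\mathcal Mw\|^2+\frac1{2\nu}\|y-y^\star+\nu A_t\mathcal Mw\|^2+\frac12\|z-w^\star\|^2.\tag{5}$$

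**Lemma 4.1 (Lyapunov drift).** Let Assumption 2.2(i) hold. Put $\iota_b(t)=\langle g^b,z^b-X^\star\rangle/\sqrt{L_b(t)}$, evaluated just before time $t$. Between events,

$$\dot\Phi_t\le\lambda_X(t)\iota_X(t)+\lambda_U(t)\iota_U(t).$$

At an event of $n^b$, we have $\Phi_t-\Phi_{t-}\le-\iota_b(t)$.

*Proof.*

*Step 1: the flow.* Put

$$\beta=A_t\langle y-y^\star,\mathcal Mw\rangle+\nu A_t^2\|\mathcal Mw\|^2.$$

Using (4), $\mathcal Mw^\star=0$, and $t\dot y=(1-\gamma)\nu A_t\mathcal Mw$, we obtain

$$\begin{aligned}
t\,\partial_tH_t&=\gamma A_t\mathcal D(X)+\gamma\beta+4Lat^2\|\mathcal Mw\|^2,\\
\langle\nabla_wH_t,w-w^\star\rangle&=A_t\langle\nabla\mathcal D(X),X-X^\star\rangle+\beta+4Lat^2\|\mathcal Mw\|^2,\\
\langle\nabla_yH_t+(y-y^\star)/\nu,\ t\dot y\rangle&=(1-\gamma)\beta.
\end{aligned}$$

Write $t\dot w=(z-w^\star)-(w-w^\star)$ in the chain rule. The terms containing $\beta$ and $\|\mathcal Mw\|^2$ cancel, leaving

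$$t\dot\Phi_t=A_t\bigl[\gamma\mathcal D(X)-\langle\nabla\mathcal D(X),X-X^\star\rangle\bigr]+\langle\nabla_wH_t,z-w^\star\rangle.$$

The bracket is nonpositive. The last term equals $t\sum_b\lambda_b\iota_b$.

*Step 2: a jump.* The multiplier does not jump. By block smoothness, $H_t$ decreases by at least $\|g^b\|^2/(2L_b)$. The term $\frac12\|z-w^\star\|^2$ changes by $-\iota_b+\|g^b\|^2/(2L_b)$. Adding the two changes proves the claim. ∎

**Theorem 4.2 (One run).** Let Assumption 2.2(i) hold, and put

$$\mathcal V(X)=\frac1m\bigl[\mathcal D(X)+L\|X_\perp\|^2\bigr],\qquad\Lambda=2\sqrt{La}+\frac{a\sqrt\nu}\gamma.$$

The output of Algorithm 1 satisfies

$$\mathbb E\,\mathcal V(X_1)\le\frac1{am}\Bigl(\|X_0-X^\star\|^2+\frac{\|C\|^2}\nu\Bigr).\tag{6}$$

In expectation, the algorithm uses at most $\sqrt{1+\chi}\,\Lambda$ rounds and $\Lambda+2\sqrt{La}/\gamma$ gradient steps. Moreover, every $X$ satisfies

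$$\mathcal E(X)\le2\mathcal V(X),\qquad m^{-1}\|\nabla\mathbf f(X)-C\|^2\le2L\mathcal V(X).\tag{7}$$

*Proof.*

*Step 1: compensation.* Lemma 4.1 gives, on every path,

$$\Phi_t\le\Phi_0-\sum_b\int_0^t\iota_b(r)\,\bigl(dn^b_r-\lambda_b(r)\,dr\bigr).\tag{8}$$

The integrals have mean zero by Appendix A.1. By (4),

$$\mathbb E\Phi_1\le\Phi_0\le\|X_0-X^\star\|^2+\|C\|^2/\nu.$$

Also,

$$\|\mathcal Mw\|^2\ge\|X-U\|^2+\|U_\perp\|^2\ge\tfrac12\|X_\perp\|^2.$$

Hence (5) gives $\Phi_1\ge am\mathcal V(X_1)$, which proves (6).

*Step 2: event counts.* We have $\int_0^1\sqrt{B_t}\,dt/t\le\Lambda$ and $\int_0^1\sqrt{LA_t}\,dt/t=2\sqrt{La}/\gamma$. These give the stated bounds on the integrals of the two intensities.

*Step 3: node outputs.* Since $D_i$ is nonnegative and $L$-smooth, $\|\nabla D_i\|^2\le2LD_i$. This proves the second inequality in (7). Together with smoothness, it also gives

$$D_i(x_j)\le2D_i(x_i)+L\|x_j-x_i\|^2.$$

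Average over $i$ and $j$ and use $m^{-2}\sum_{i,j}\|x_i-x_j\|^2=2\|X_\perp\|^2/m$ to get the first inequality. ∎

For $X_0=0$, $a=4R_0^2/\varepsilon$, and $\nu=\zeta^2/R_0^2$, the expected error is at most $\varepsilon$, and

$$\Lambda=4K+\frac{4\zeta R_0}{\gamma\varepsilon}.$$

Thus a single run attains the first two regimes of Table 1.

### 4.2 The upper bound

**Theorem 4.3 (Upper bound).** Under Assumption 2.2, Algorithm 2 returns $X$ with $\mathbb E\,\mathcal E(X)\le\varepsilon$. In expectation it uses $\mathcal O(\sqrt\chi\,\mathcal K)$ rounds and $\mathcal O(\mathcal G)$ gradient steps.

*Proof.* Write $\operatorname{rms}(Y)=(\mathbb E\|Y\|^2/m)^{1/2}$.

*Step 1: the stage invariant.* We claim that the run at stage $k$ starts with

$$J\widehat C=0,\qquad\operatorname{rms}(X-X^\star)\le r_k,\qquad\operatorname{rms}(\widehat C-C)\le\zeta_k.$$

This holds for $k=0$. Suppose it holds at stage $k$. The shifted functions have the same average and the same $D_i$, and their gradient matrix at $X^\star$ is $C-\widehat C$. Applying (6) conditionally on the earlier stages gives $\mathbb E\mathcal V(X)\le\varepsilon_k/2$ for the output. By (7),

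$$\mathbb E\,\mathcal E(X)\le\varepsilon_k,\qquad\operatorname{rms}(\nabla\mathbf f(X)-C)\le\sqrt{L\varepsilon_k}.$$

If the next stage starts from zero, its distance bound is Assumption 2.2(ii). Otherwise quadratic growth gives $\operatorname{rms}(X-X^\star)^2\le2\varepsilon_k/\mu=r_{k+1}^2$.

If $\zeta_{k+1}=\zeta$, then $\widehat C$ is still zero. Otherwise the new correction satisfies $J\widehat C^+=0$ and

$$\widehat C^+-C=(W-J)(\widehat C-C)+(I-W)(\nabla\mathbf f(X)-C).$$

Since $\|I-W\|_2\le5/4$,

$$\operatorname{rms}(\widehat C^+-C)\le\frac{\zeta_k}4+\frac54\sqrt{L\varepsilon_k}\le\frac52\sqrt{L\varepsilon_k}=\zeta_{k+1}.$$

The invariant follows, and stage $S$ has expected error at most $\varepsilon$.

*Step 2: cost of one stage.* Let $j=S-k$ and $K_k=r_k\sqrt{L/\varepsilon_k}$. Then $K_k\le2^{-j}\sqrt\kappa\,\theta_R$. If $\bar\mu=\mu$, we also have $K_k\le\sqrt{8\kappa}$; otherwise $\theta_R=1$. In both cases,

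$$K_k\le3\sqrt\kappa\min\{1,2^{-j}\theta_R\},\qquad\frac{K_k\zeta_k}{\sqrt{L\varepsilon_k}}\le15\sqrt\kappa\min\{1,2^{-j}\theta_\zeta\}.$$

This stage has $\Lambda=4K_k+4K_k\zeta_k/(\gamma\sqrt{L\varepsilon_k})$. It uses at most $28K_k/\gamma$ expected gradient steps.

*Step 3: summation.* For $v\ge0$ we have $\min\{1,v\}\le4[\log(1+v)-\log(1+v/2)]$. Telescoping gives

$$\sum_{j\ge0}\min\{1,2^{-j}v\}\le4\log(1+v).$$

The runs therefore have the stated total cost. The number of corrections is at most

$$S\le1+\log_2(\sqrt\kappa\,\theta_R)=\mathcal O\bigl(\sqrt\kappa\log(1+\theta_R)\bigr),$$

and each costs one gradient step and $\mathcal O(\sqrt\chi)$ rounds. ∎

The restriction $\zeta\le LR_0$ is used only to ensure $\zeta_0=\zeta$. For larger $\zeta$, increase $S$ by $\lceil\log_2(\zeta/(LR_0))\rceil$. The sums in Step 3 are unchanged, and only the extra corrections add to the cost.

**Corollary 4.4 (Changing graphs).** Suppose the graph follows a fixed schedule in which any $\tau$ consecutive rounds can implement a mean-preserving operator within $1/2$ of $J$ in spectral norm. Under Assumption 2.2, expected error $\varepsilon$ is attainable with $\mathcal O(\tau\mathcal K\log(2+\mathcal K))$ expected rounds and $\mathcal O(\mathcal G)$ expected gradient steps.

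The proof is in Appendix A.2.

### 4.3 A chain with cancelling slopes

A $\gamma$-centered function with value $\sigma>0$ at the origin must slope toward its center there. This slope would reveal the hidden coordinates of a chain. We cancel it against the slope of the neighboring link, which belongs to another node. The slopes then accumulate along the chain and reach order $\gamma\sigma h$ over $h$ links. The accumulated slopes become the vectors $c_i$.

We first need a link that can carry a large transverse slope. Put

$$V(\alpha)=1-(1-\alpha^2)_+^2,\qquad\omega(\alpha,\eta)=\frac{\alpha\eta}{\alpha^2+\eta^2},\qquad\omega(0,0)=0.$$

For $\sigma\in(0,1]$ and $p\in[0,\sqrt\sigma]$, define

$$\Gamma_p(\alpha,\beta)=V(\alpha)\Bigl[\sigma+p\sqrt\sigma\,\omega\Bigl(\alpha,\frac{\alpha-\beta}{\sqrt\sigma}\Bigr)\Bigr]+4\gamma\sigma\alpha^2+(|\alpha|-1)_+^2+(\alpha-\beta)^2.$$

**Lemma 4.5 (One link).** The function $\Gamma_p$ is $\mathcal O(1)$-smooth and vanishes at the origin. For all $(\alpha,\beta)$,

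$$\Gamma_p\ge\frac\sigma4\alpha^2+(\alpha-\beta)^2,\qquad\langle\nabla\Gamma_p,(\alpha,\beta)\rangle\ge\gamma\Gamma_p+\gamma\sigma\alpha^2.\tag{9}$$

Moreover, $\nabla\Gamma_p(1,1)=(p+8\gamma\sigma,\,-p)$.

*Proof.*

*Step 1: smoothness.* We have $0\le V\le2\alpha^2$, $|V'|\le4|\alpha|$, and $|V''|\le8$ almost everywhere. The function $\omega$ is homogeneous of degree zero, so its $k$th derivatives at $v\ne0$ are $\mathcal O(\|v\|^{-k})$ for $k\le2$. By the product rule, $V(\alpha)\omega(\alpha,\eta)$ is $\mathcal O(1)$-smooth on $\mathbb R^2$.

Substituting $\eta=(\alpha-\beta)/\sqrt\sigma$ multiplies the constant by at most $3/\sigma$, while the prefactor is $p\sqrt\sigma\le\sigma$. The remaining terms are $\mathcal O(1)$-smooth.

*Step 2: growth.* Since $|\omega|\le1/2$, the square bracket lies in $[\sigma/2,3\sigma/2]$. Also $V\ge\min\{1,\alpha^2\}$. Hence $\sigma V/2+(|\alpha|-1)_+^2\ge\sigma\alpha^2/4$, which gives the first inequality.

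*Step 3: radial derivative.* On every ray from the origin, the square bracket is constant and $V$ is nondecreasing. The first two summands of $\Gamma_p$ therefore contribute at least $8\gamma\sigma\alpha^2$ to the inner product in (9). Their sum is at most $7\sigma\alpha^2$. The last two summands are nonnegative, convex, and zero at the origin. This proves the second inequality.

The gradient formula follows from $V(1)=1$, $V'(1)=0$, $\omega(1,0)=0$, and $\nabla\omega(1,0)=(0,1)$. ∎

Two cutoffs make the chain robust against arbitrary queries. Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\psi_\rho(x)=\psi(\|x\|/\rho)$. The *gap* of a function at a point is the function minus its tangent affine function at that point.

**Lemma 4.6 (Cutoffs).** Let $M\ge1$.

(i) Let $E$ be $M$-smooth and $\gamma$-centered at $v^\star$, with $0<\gamma E(0)<\langle\nabla E(0),-v^\star\rangle$. Let $T$ be its tangent affine function at $0$, and put

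$$\ell=\psi_\rho\cdot(E-T-\|\cdot\|^2),\qquad\widehat E=T+\|\cdot\|^2+\ell.$$

Then $\ell$ is $\mathcal O(M)$-smooth. For all sufficiently small $\rho>0$, the function $\widehat E$ is $\gamma$-centered at $v^\star$ and $\widehat E\ge E/2$.

(ii) Let $\phi$ be $M$-smooth with $\phi(0)=0$ and $\nabla\phi(0)=0$. Suppose its gap at $x^\circ$ is $\gamma$-centered at $x^\circ$, where $r=\|x^\circ\|>0$. Then

$$\widetilde\phi=(1-\psi_{4r})\phi+\psi_{4r}M\|\cdot\|^2$$

is $\mathcal O(M)$-smooth. Its gap at $x^\circ$ is $\gamma$-centered at $x^\circ$ and is at least the gap of $\phi$.

The proof is in Appendix B.

Now fix $\sigma\in(0,1]$, a real number $h\ge1$, and an integer $n\ge1$, with

$$8\gamma\sqrt\sigma\,h\le1.\tag{10}$$

Put $N=2n+1$ and $q=\sqrt{h/(h+1)}$. For orthonormal vectors $v_0,\dots,v_N\in\mathbb R^d$, let

$$x^\circ=\sum_{l=0}^Nq^lv_l,\qquad r=\|x^\circ\|,\qquad\xi_l=\langle v_l,x\rangle.$$

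Link $j$ acts on $\xi^{(j)}=(\xi_{j-1},\xi_j)$ for $1\le j\le N$. The two end links act on $\xi^{(0)}=\xi_0$ and $\xi^{(N+1)}=\xi_N$. Congruences are modulo $2$.

**Lemma 4.7 (The hard pair).** There are absolute constants $M_1,M\ge1$ with the following property. There exist $\rho\in(0,q^N]$, numbers $\pi_0,\pi_1$, and functions $\ell_1,\dots,\ell_{N+1}$ that vanish on the ball of radius $\rho$ about zero. None of these depends on $d$ or on the vectors $v_l$. For $e\in\{0,1\}$, the functions

$$g_e(x)=(1-\psi_{4r}(x))\Bigl[\|x\|^2+\sum_{\substack{1\le j\le N+1\\ j\equiv e}}\ell_j(\xi^{(j)})\Bigr]+\psi_{4r}(x)M_1\|x\|^2-\pi_e\xi_0\tag{11}$$

satisfy:

- (a) $g_e$ is $M$-smooth, and its gap at $x^\circ$ is $\gamma$-centered at $x^\circ$.
- (b) $\nabla g_0(x^\circ)=-\nabla g_1(x^\circ)$, and this vector has norm at most $16\gamma\sigma hr$.
- (c) $(g_0+g_1)(x)-(g_0+g_1)(x^\circ)\ge\frac1{32}(\sigma+h^{-2})\|x-x^\circ\|^2$ for all $x$.

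*Proof.*

*Step 1: the links.* Set $p_{N+1}=0$ and $p_j=q^2(p_{j+1}+8\gamma\sigma)$ for $j=N,\dots,1$. Since $\sum_{k\ge1}q^{2k}=h$, condition (10) gives $p_j\le8\gamma\sigma h\le\sqrt\sigma$. With $\alpha_l=1-\xi_l/q^l$, define

$$E_0=\alpha_0^2,\qquad E_j=q^{2(j-1)}\Gamma_{p_j}(\alpha_{j-1},\alpha_j)\quad(1\le j\le N),\qquad E_{N+1}=q^{2N}\Gamma_0(\alpha_N,\alpha_N).$$

As functions of $\xi^{(j)}$ these are $\mathcal O(1)$-smooth, because $q^2\ge1/2$. They are $\gamma$-centered at the corresponding coordinates of $x^\circ$.

Let $T_j$ be the tangent affine function of $E_j$ at zero. For $j\ge1$, the strict inequalities required by Lemma 4.6(i) follow from (9) with $\alpha=1$. That lemma supplies $\ell_j$ and $\widehat E_j$, with one sufficiently small $\rho\le q^N$ for all $j$. Put $\widehat E_0=E_0$, which equals $T_0+\xi_0^2$.

*Step 2: the local gaps.* The links of either parity, including the end links, cover each of $\xi_0,\dots,\xi_N$ exactly once. Let $x'$ be the component of $x$ orthogonal to all $v_l$. The square bracket in (11) is then

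$$\phi_e=G_e-\sum_{j\equiv e}T_j,\qquad G_e=\|x'\|^2+\sum_{j\equiv e}\widehat E_j,$$

where $0\le j\le N+1$. Thus $G_e$ is the gap of $\phi_e$ at $x^\circ$, and it is $\gamma$-centered there.

Links of one parity act on disjoint coordinates, so $\phi_e$ is $M_1$-smooth for an absolute constant $M_1\ge1$. Its value and gradient vanish at zero. Lemma 4.6(ii) proves (a) and shows that the gap of $g_e$ is at least $G_e$.

*Step 3: cancellation of slopes.* We have

$$\nabla g_e(x^\circ)=-\sum_{j\equiv e}\nabla T_j-\pi_ev_0.$$

Choose $\pi_0=2$ and $\pi_1=p_1+8\gamma\sigma$, so that the $v_0$-components vanish. For $1\le l\le N$, the slopes of $T_l$ and $T_{l+1}$ in $\xi_l$ are

$$q^{l-2}p_l\qquad\text{and}\qquad-q^l(p_{l+1}+8\gamma\sigma).$$

They are opposite by the recursion for $p_l$. Their absolute value is at most $8\gamma\sigma(h+1)q^l\le16\gamma\sigma hq^l$. This proves (b).

*Step 4: growth.* Put $\eta_l=q^l-\xi_l$ and $\eta_{-1}=0$. By (9) and the triangle inequality,

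$$\sum_jE_j\ge\frac\sigma4\|\eta\|^2+\sum_{l=0}^N(\eta_l-q\eta_{l-1})^2\ge\Bigl(\frac\sigma4+(1-q)^2\Bigr)\|\eta\|^2.$$

Here $1-q\ge(1-q^2)/2\ge1/(4h)$. By (b), the left side of (c) is the sum of the two gaps. It is therefore at least $G_0+G_1\ge2\|x'\|^2+\frac12\sum_jE_j$, and (c) follows. ∎

### 4.4 The lower bound

**Theorem 4.8 (Lower bound).** There are absolute constants $c,\kappa_0>0$ such that the following holds whenever $\kappa\ge\kappa_0$. Suppose the graph contains two node sets $V_0,V_1$ of equal size at least $m/4$, at distance at least $\Delta$ for an integer $\Delta\ge1$.

For every $\bar G<\infty$ there is a dimension $d$ with this property. Consider any algorithm that uses at most $\bar G$ gradient steps in expectation and has $\mathbb E\,\mathcal E\le\varepsilon$ on all instances of Assumption 2.2 in $\mathbb R^d$. Then

$$\mathbb E[\text{rounds}]\ge c\,\Delta\,\mathcal K,\qquad\mathbb E[\text{gradient steps}]\ge c\,\mathcal G.$$

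On a path one may take $\Delta\ge\sqrt\chi/4$.

*Proof.* Let $M$ be the constant of Lemma 4.7, and put

$$\kappa_0=2^{36}M,\qquad h_1=\sqrt{\kappa/\kappa_0}\ge1,\qquad\sigma_0=2^{14}M/\kappa=2^{-22}h_1^{-2}.$$

In Steps 1–4, fix $\sigma\in(0,1]$ and $h\ge1$ satisfying (10) and $\sigma+h^{-2}\ge\sigma_0$. Also fix $u\in[1,\theta_R]$, and set

$$\bar R=u\sqrt{\varepsilon/\bar\mu}\le R_0,\qquad n=\lfloor2h\log(1+u)\rfloor.$$

Then $n\ge1$ and $n\ge h\log(1+u)$.

*Step 1: the instances.* Draw the orthonormal frame $(v_0,\dots,v_N)$ uniformly, independently of the seed. With $\varrho=\bar R/r$, give every node of $V_e$ the function

$$f_i(x)=\frac{L\varrho^2}Mg_e(x/\varrho).$$

Give the other nodes the zero function. By Lemma 4.7, Assumption 2.2(i) holds with $x^\star=\varrho x^\circ$, which has norm $\bar R$. Moreover,

$$F(x)-F(x^\star)\ge\frac{L\sigma_0}{128M}\|x-x^\star\|^2=128\bar\mu\|x-x^\star\|^2.\tag{12}$$

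By Lemma 4.7(b), the instance satisfies all of Assumption 2.2 if

$$16\gamma\sigma hu\sqrt{\kappa L\varepsilon}\,/M\le\zeta.\tag{13}$$

We show that (13) forces at least $n\Delta/8$ expected rounds. Suppose the expectation is smaller. By Markov's inequality, with probability at least $3/4$ the seed prescribes fewer than $n\Delta$ rounds and at most $8\bar G$ gradient steps. Fix such a seed. In Steps 2 and 3, points are measured in units of $\varrho$.

*Step 2: a truncated run.* Assign a gradient step preceded by $t$ rounds to epoch $k=1+\lfloor t/\Delta\rfloor$. Every epoch is at most $n$. In the truncated run, a query in epoch $k$ is answered using (11) with the links $j>k$ omitted. Everything computed through epoch $k$ is then a function of $v_0,\dots,v_k$. In particular, the outputs depend only on $v_0,\dots,v_n$.

Consider a query made in $V_e$ during epoch $k$.

- If $e\equiv k$, its omitted links have $j\ge k+2$. They involve only $v_l$ with $l>k$.
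- If $e\not\equiv k$, the truncated oracle of $V_e$ depends only on $v_0,\dots,v_{k-1}$. Answers given to $V_{1-e}$ in epoch $k$ cannot reach $V_e$ within that epoch. By induction over the steps of the epoch, the query depends only on $v_0,\dots,v_{k-1}$. Its omitted links involve only $v_l$ with $l>k-1$.

Call a coordinate *hidden* for a query if it occurs in an omitted link of that node. Call it hidden for an output if its index exceeds $n$.

*Step 3: coupling.* Fix a query or output $x$ of the truncated run, and condition on the frame vectors that determine it according to Step 2. Each hidden $v_l$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence

$$\mathbb P\bigl(\|x\|<8r,\ |\langle v_l,x\rangle|>\rho/2\bigr)\le\frac{256r^2}{\rho^2(d-N)}.$$

There are at most $m(8\bar G+1)(N+1)$ such pairs of a point and a hidden coordinate. For large $d$, none of these events occurs with probability at least $3/4$.

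In that case every truncated answer equals the true answer. Indeed, either the outer cutoff removes all links, or every omitted link vanishes near the query. The truncated and true runs therefore coincide.

Every output then satisfies $\|x\|\ge8r$, or $|\xi_l|\le q^l/2$ for all $l>n$. In the first case $\|x-x^\circ\|\ge7r$. So in both cases,

$$\|x-x^\circ\|^2\ge\frac14\sum_{l=n+1}^{2n+1}q^{2l}\ge\frac{q^{2(n+1)}r^2}8\ge\frac{\exp(-n/h)\,r^2}{16}\ge\frac{r^2}{64u^2}.$$

After rescaling, (12) gives $\mathcal E\ge2\bar\mu\bar R^2/u^2=2\varepsilon$. This happens with probability at least $9/16$ over the seed and the frame. Some frame therefore has $\mathbb E\,\mathcal E>\varepsilon$, a contradiction.

*Step 4: gradient steps.* Now give every node the function $(g_0+g_1)/2$, scaled as in Step 1. Then all $c_i$ vanish and (12) still holds, so (13) is not needed.

Let the $k$th gradient step be epoch $k$. In the truncated run, its queries depend only on $v_0,\dots,v_{k-1}$, and its omitted links involve only $v_l$ with $l\ge k$. If fewer than $n/8$ gradient steps are used in expectation, then with probability at least $7/8$ there are fewer than $n$ epochs. Step 3 gives the same contradiction.

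*Step 5: choice of parameters.* We use three choices and take $d$ large enough for all of them.

First take $h=h_1$, $u=\theta_R$, and $\sigma>0$ so small that (10) and (13) hold. This is allowed because $h_1^{-2}\ge\sigma_0$. It gives $\Omega(\Delta\sqrt\kappa\log(1+\theta_R))$ rounds, which is the first term of $\Delta\mathcal K$.

Next take

$$\sigma=\sigma_0,\qquad h=\frac{h_1}\gamma\min\{1,\theta_\zeta\},\qquad u=\max\{1,\theta_\zeta\}.$$

The left side of (10) is at most $2^{-8}$. The left side of (13) equals $\theta_\zeta\sqrt{L\varepsilon/M}\le\zeta$. If $h\ge1$, we obtain $\Omega(\Delta\gamma^{-1}\sqrt\kappa\log(1+\theta_\zeta))$ rounds, which is the second term. If $h<1$, then $\theta_\zeta<1$, and the second term of $\mathcal K$ is at most $h\sqrt{\kappa_0}\le\sqrt\kappa$. The first choice already covers that case.

Finally, Step 4 with $\sigma=\sigma_0$, $h=h_1/\gamma$, and $u=\theta_R$ gives $\Omega(\mathcal G)$ gradient steps.

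On a path, let $V_0$ and $V_1$ be the first and last $\lceil m/4\rceil$ nodes. Their distance is at least $m/4$. The positive eigenvalues of the unscaled Laplacian lie between $4\sin^2(\pi/(2m))\ge4/m^2$ and $4$, so $\sqrt\chi\le m$. ∎

**Remark 4.9 (The linear terms cause the extra cost).** Subtract $\langle c_i,\cdot\rangle$ from each function of a hard instance. The average $F$ and all local curvatures are unchanged. Yet Theorem 4.3 now applies with arbitrarily small $\zeta$, and the second term of $\mathcal K$ disappears.

## 5 Conclusion

For node functions that are quasar-convex about a common center up to linear terms, the optimal costs are $\Theta(\sqrt\chi\,\mathcal K)$ rounds and $\Theta(\mathcal G)$ gradient steps, with $\mathcal K$ and $\mathcal G$ given by (1). One algorithm attains both. The gradient count always contains the factor $1/\gamma$. The round count acquires it gradually as $\zeta/\sqrt{L\varepsilon}$ grows, and the transition is described by the term $\zeta R_0/(\gamma\varepsilon)$.

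The algorithm needs the problem parameters, including $\zeta$. The lower bound concerns high dimension and input-independent schedules, and it matches the upper bound on graphs with $\Delta=\Omega(\sqrt\chi)$. We have not settled whether one can adapt to an unknown $\zeta$ at the same cost, or whether the logarithm in Corollary 4.4 can be removed.

## Appendix A. Integrability and inexact mixing

### A.1 Moments of the process

In this subsection, constants may depend on the instance and on the parameters of the run. Let

$$\Xi_t=1+\sup_{r\le t}\max\{\|w_r\|,\|z_r\|\}.$$

The flow forms convex combinations of $w$ and $z$, so it does not increase $\Xi_t$. We have $\|s_t\|\le t^\gamma\Xi_{t-}/\gamma$. Hence, just before time $t$,

$$\|(P,Q)\|\le(1+1/\gamma)B_t\,\Xi_{t-}.$$

The gradient $\nabla\mathbf f$ grows at most linearly, and $LA_t\le L_X(t)$ and $B_t\le L_b(t)$. Therefore $\|g^b\|\le C_1L_b(t)\Xi_{t-}$ with $C_1$ independent of $t$.

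Since $L_b(t)\le L_b(1)$, each event multiplies $\Xi$ by at most a fixed constant. The number of events is Poisson with finite mean, so all moments of $\Xi_1$ are finite.

Both $|\iota_b(t)|$ and $\Phi_t$ are at most a constant times $\Xi_1^2$. The processes $\iota_b$ are predictable, and $\mathbb E\int_0^1|\iota_b|\lambda_b\,dt<\infty$. The compensation formula for Poisson processes now shows that the integrals in (8) have mean zero.

### A.2 Proof of Corollary 4.4

Define Algorithm 1 with $\mathsf L=I-J$ and $\chi=1$, so that $L_U=2B_t$. At each communication event, replace $(I-J)Q$ by $(I-W')Q$, where $W'$ is mean preserving and

$$\|W'-J\|_2\le\delta:=\frac1{30(1+\Lambda)}.$$

A product of $\lceil\log_2(1/\delta)\rceil$ of the given operators has this property. The flow, the gradient events, and the argument of Appendix A.1 are unaffected.

*Step 1: size of the perturbation.* Let $\Sigma=\sqrt{\Phi_{t-}}+\sqrt{\Phi_0}$. We have

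$$(P-Q,\,Q_\perp)=A_t(y-y^\star+\nu A_t\mathcal Mw)+4Lat^2\mathcal Mw+A_ty^\star.$$

By (5) and Cauchy–Schwarz, the first two terms together have norm at most $\sqrt{2B_t\Phi_{t-}}$. The third has norm at most $\sqrt{2B_t\Phi_0}$.

The perturbation of $g^U$ is $\Upsilon=(J-W')Q_\perp$. It follows that

$$\|\Upsilon\|\le\delta\sqrt{L_U}\,\Sigma,\qquad\|g^U\|\le\sqrt{2L_U}\,\Sigma,\qquad\|z-w^\star\|\le\sqrt2\,\Sigma.$$

*Step 2: the perturbed jump.* Repeat Step 2 of Lemma 4.1 with the direction $g^U+\Upsilon$. The bound on the jump increases by

$$\frac{\langle\Upsilon,g^U+\Upsilon\rangle}{L_U}-\frac{\langle\Upsilon,z^U-X^\star\rangle}{\sqrt{L_U}}\le4\delta\Sigma^2\le8\delta(\Phi_{t-}+\Phi_0).$$

Since $\int_0^1\lambda_U\,dt\le\sqrt2\Lambda$, compensation and Gronwall's inequality give

$$\mathbb E\Phi_1+\Phi_0\le2\Phi_0\exp(8\sqrt2\,\delta\Lambda)\le3\Phi_0.$$

Thus (6) holds with an additional factor $2$.

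*Step 3: the stages.* Double $a$ in Algorithm 2, and implement each correction in $2\tau$ rounds. The proof of Theorem 4.3 then applies. There are $\mathcal O(\mathcal K)$ expected communication events, and every stage has $\Lambda=\mathcal O(\mathcal K)$. Each event therefore takes $\mathcal O(\tau\log(2+\mathcal K))$ rounds. ∎

## Appendix B. Proof of the cutoff lemma

*Step 1: a product estimate.* Let $g$ be $M$-smooth with $g(0)=0$ and $\nabla g(0)=0$. On the shell $\rho\le\|x\|\le2\rho$, we have $|g|\le2M\rho^2$ and $\|\nabla g\|\le2M\rho$. There, in every dimension, $\|\nabla\psi_\rho\|=\mathcal O(1/\rho)$ and $\|\nabla^2\psi_\rho\|_2=\mathcal O(1/\rho^2)$. Off the shell, $\psi_\rho$ is locally constant. The product rule shows that $\psi_\rho g$ is $\mathcal O(M)$-smooth.

Applying this to $g=E-T-\|\cdot\|^2$ and to $g=M\|\cdot\|^2-\phi$ proves both smoothness claims of Lemma 4.6.

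*Step 2: part (i).* The difference $\widehat E-E$ vanishes outside the ball of radius $2\rho$. It is $\mathcal O(M)$-smooth, with zero value and gradient at the origin. Hence it and its gradient tend to zero uniformly as $\rho\to0$.

By continuity, there is a fixed ball about the origin, not containing $v^\star$, on which both $E(v)$ and $\langle\nabla E(v),v-v^\star\rangle-\gamma E(v)$ are bounded below by a positive number. For small $\rho$, the required inequalities therefore hold on this ball. Outside it, $\widehat E=E$.

*Step 3: part (ii).* Let $T^\circ$ be the tangent affine function of $\phi$ at $x^\circ$. It is also the tangent of $\widetilde\phi$ there. Put $G=\phi-T^\circ$ and $Z=M\|\cdot\|^2-T^\circ$. The gap of $\widetilde\phi$ is

$$\widetilde G=(1-\psi_{4r})G+\psi_{4r}Z.$$

Since $|\phi(x)|\le M\|x\|^2/2$, we have $Z\ge G\ge0$, and hence $\widetilde G\ge G$. For $\|x\|\le4r$, the values and gradients of $\widetilde G$ and $G$ agree. For $\|x\|\ge4r$,

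$$\langle\nabla Z,x-x^\circ\rangle-Z=M\|x\|^2-2M\langle x,x^\circ\rangle+\phi(x^\circ)\ge M\bigl(\|x\|^2-2r\|x\|-r^2/2\bigr)\ge0.$$

In the same region, $\nabla\psi_{4r}(x)$ is a nonnegative multiple of $x$, so $\langle\nabla\psi_{4r},x-x^\circ\rangle\ge0$. Consequently,

$$\langle\nabla\widetilde G,x-x^\circ\rangle\ge(1-\psi_{4r})\gamma G+\psi_{4r}Z+(Z-G)\langle\nabla\psi_{4r},x-x^\circ\rangle\ge\gamma\widetilde G.\qquad∎$$
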